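# Conditional Independence Implication for Histories of Stationary Processes: Decidable for Three, Undecidable for Four

Claude

*Autonomous unpublished manuscript*

## Abstract

The conditional independence (CI) implication problem is studied for a fixed number of jointly stationary processes over finite alphabets. The statements considered have one finite side and relate histories of the processes, each process being cut off at some lag or left out altogether. Granger noncausality is the standard example. It is shown that (1) for three processes, the attainable innovation entropies with lags at most $L$ form a rational polyhedral cone, (2) for three processes, implication is decidable in time polynomial in $L$ and the number of statements, and (3) for four processes, implication is undecidable. The last result also holds over finite horizons without stationarity. As a consequence, the ordinary CI implication problem remains undecidable when the variables are known to form a Markov tree with four leaves.

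## 1 Introduction

The *CI implication problem* asks whether every discrete probability measure that satisfies some given CI statements also satisfies a further one. Niepert, Van Gucht, and Gyssens [14] treated it as an additive problem on a lattice of sets and obtained a criterion for falsifying implications. Structural imsets and linear programming give a criterion for validating them (Studený [18], Bouckaert and Studený [2], Niepert [13]). The gap between the two cannot be closed in general, because the problem is undecidable (Li [10], Kühne and Yashfe [9]). One would therefore like to know exactly where it can be closed.

We answer this question for time series, where the variables are infinitely many but belong to a few processes. Here one conditions on *histories*, as in Granger noncausality (Granger [6], Florens and Mouchart [5]) and transfer entropy (Schreiber [16]). The histories of $k$ processes form a product of $k$ chains. The undecidability proofs just cited use arbitrarily many unordered variables, so they do not settle the problem for any fixed $k$.

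We consider stationary processes over finite alphabets, and statements about histories with one finite side. For three processes, we show that a single linear program, of size polynomial in the largest lag and the number of statements, both validates and falsifies. For four processes, we show that no algorithm exists, even when all lags are finite.

The positive result rests on two theorems about submodular functions on $\mathbf{Z}^3$. The first moves all long-range dependence to a bounded range without changing any of the relevant entropies. The second realizes every integral function of bounded range by stationary parity processes. The negative result uses one-time pads to store arbitrarily many variables in two processes and to examine them with two others.

The closest earlier results concern finitely many variables. The Shannon inequalities describe the closure of the entropy region of three variables (Zhang and Yeung [19]). The possible rank arrays of three flags of subspaces are known (Shapiro, Shapiro, and Vainshtein [17], Eriksson and Linusson [4]), and the analogous description fails for four flags (Billey and Vakil [1]). A recent paper [20] uses three flags to show that the Shannon inequalities are tight for a Markov tree exactly when it has at most three leaves. These constructions concern finite windows, and give neither stationary models nor control of infinite pasts. Our results supply both, and show that the failure at four leaves already entails undecidability.

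## 2 CI Statements and Histories

We first define the statements and put the implication problem in additive form. Let $X^1,\dots,X^k$ be jointly stationary processes $X^i=(X^i_t)_{t\in\mathbf{Z}}$. Alphabets are finite, but their sizes are not bounded in advance. Juxtaposition denotes union, $e_i$ is the $i$-th unit vector, and $\mathbf{1}=(1,\dots,1)$. Entropies are in bits, and $\operatorname{mi}(A;B|C)=H(A|C)-H(A|BC)$.

**Definition 2.1.** For $u\in(\mathbf{Z}\cup\{-\infty\})^k$, the *history* $X_{\le u}$ is the set of variables $X^i_t$ with $t\le u_i$. A *history statement* is a CI statement $I(A,B|C)$ in which $A,B,C$ are pairwise disjoint, $C$, $AC$, and $BC$ are histories, and $A$ is finite. It has *lags at most $L$* if the indices of these histories lie in $\{-\infty,0,\dots,L\}^k$.

By stationarity, every history statement can be shifted so that its finite indices are nonnegative.

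**Definition 2.2** (Stationary implication problem). Let $\mathcal{C}$ be a finite set of history statements and let $c$ be a history statement. We write $\mathcal{C}\models_k c$ if all $k$-tuples of jointly stationary processes that satisfy $\mathcal{C}$ also satisfy $c$.

**Definition 2.3.** The *innovation entropies* are the numbers $h_i(u)=H(X^i_{u_i+1}\mid X_{\le u})$, defined when $u_i$ is finite. The *$L$-vector* lists those with $u\in\{-\infty,0,\dots,L\}^k$.

**Lemma 2.4.** *For each history statement $c=I(A,B|C)$ with lags at most $L$, the number $\operatorname{mi}(A;B|C)$ is an integer linear form $\lambda_c$ in the $L$-vector, with at most $2kL$ terms. The statement holds if and only if $\lambda_c=0$.*

*Proof.* Add the elements of $A$ one at a time, in temporal order, to $C$ and to $BC$. Each intermediate set is a history, so the chain rule writes $H(A|C)$ and $H(A|BC)$ as sums of innovation entropies. Since $A$ takes finitely many values, these two entropies are equal exactly when $c$ holds. □

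**Example 2.5.** The assertion that $X^1$ does not Granger-cause $X^2$ in the presence of $X^3$ is $I(X^2_1,\,X^1_{\le0}\mid X^2_{\le0}X^3_{\le0})$. Its linear form is the transfer entropy $h_2(-\infty,0,0)-h_2(0,0,0)$. If $X^3$ is ignored, the form is $h_2(-\infty,0,-\infty)-h_2(0,0,-\infty)$.

## 3 Lattice-Theoretic Framework

In Sections 3 to 6 we take $k=3$. We now isolate the properties of innovation entropies that will turn out to characterize $L$-vectors. For $f:\mathbf{Z}^3\to\mathbf{R}$ and $i\ne j$, define the *increments* and *defects*
$$h_i(u)=f(u+e_i)-f(u),\qquad \delta_{ij}(u)=h_i(u)-h_i(u+e_j).$$
The defect is symmetric in $i$ and $j$. It involves the four points $u,\ u+e_i,\ u+e_j,\ u+e_i+e_j$, which we call its *square*.

**Definition 3.1.** The function $f$ is a *profile* if its increments are nonnegative, bounded, and invariant under $u\mapsto u+\mathbf{1}$, and its defects are nonnegative. It has *range $R$* if $\delta_{ij}(u)=0$ whenever $|u_i-u_j|>R$. It is *integral* if its increments are integers.

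Profiles that differ by a constant are identified. They are L-convex functions in the sense of Murota [12]. Each $h_i$ is a nonincreasing function of the two differences $u_j-u_i$. We extend it by monotone limits to arguments with $u_j=-\infty$ for one or both $j\neq i$, so that a profile has an $L$-vector. We put
$$r_i=\sup h_i,\qquad \gamma_i=\inf h_i.$$
The entries of the $L$-vector with two infinite arguments are the numbers $r_i$.

We record three identities, each valid after any permutation of the coordinates. Since the increments are shift invariant, $f(u+\mathbf{1})-f(u)$ is a constant $\eta$, and
$$h_1(u)+h_2(u+e_1)+h_3(u+e_1+e_2)=\eta. \tag{1}$$
Next, let $g(a,b)=h_3(a,b,0)$ and
$$\nabla g(a,b)=g(a+1,b)+g(a,b+1)-g(a,b)-g(a+1,b+1).$$
Summing $\delta_{13}(a,b,-p)$ over $p\ge0$ gives
$$h_1(a,b,1)=h_1(a,b,-\infty)-\sum_{p\ge0}\big[g(a+p,b+p)-g(a+1+p,b+p)\big]. \tag{2}$$
Finally, $\delta_{12}(a,b,1)-\delta_{12}(a,b,0)=\nabla g(a,b)$, and so
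$$\delta_{12}(a,b,0)=\delta_{12}(a-1,b-1,0)-\nabla g(a,b). \tag{3}$$

The next proposition says that leaving a process out is the same as cutting it off in the remote past. This is a classical fact of the kind found in Pinsker [15], and we include the short proof.

**Proposition 3.2.** *The innovation entropies of three jointly stationary processes are the increments of a profile, including at infinite arguments.*

*Proof.* For finite $u$, the chain rule gives $h_i(u)+h_j(u+e_i)=h_j(u)+h_i(u+e_j)$. Hence the $h_i$ are the increments of a function $f$. It is a profile by stationarity and because conditioning does not increase entropy.

Now let $J=\{j: u_j=-\infty\}$ with $i\notin J$. Put $U_t=(X^j_{u_j+t})_{j\notin J}$, $W_t=(X^j_t)_{j\in J}$, and $T_t=(U_t,W_t)$. Replacing the infinite entries of $u$ by $-n$ lowers the innovation entropy by at most $\varepsilon_n=\operatorname{mi}(U_1;W_{\le-n}|U_{\le0})$. This sequence is nonincreasing, and
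$$\sum_{n=0}^{N-1}\varepsilon_n=\operatorname{mi}(U_1\dots U_N;W_{\le0}|U_{\le0})\le H(T_1\dots T_N)-N\,H(T_1|T_{\le0})=o(N).$$
Thus $\varepsilon_n\to0$. □

**Remark 3.3.** For two processes, the method of [14] already suffices. The defect is a function $\mu(d)\ge0$ of $d=u_1-u_2$, and $\lambda_c$ is a positive combination of the $\mu(d)$ over some set $D(c)$. A sequence of fair bits and a shifted copy of it give a $\mu$ concentrated at any chosen point. Hence $\mathcal{C}\models_2c$ if and only if $D(c)\subseteq\bigcup_{c'\in\mathcal{C}}D(c')$. For three processes the defects are coupled by (3). On the triangular lattice $\mathbf{Z}^3/\mathbf{Z}\mathbf{1}$, this coupling is the zero-tension condition of the honeycombs of Knutson and Tao [8].

## 4 Reduction to Finite Range

An $L$-vector depends on a profile at arbitrarily distant points. Truncating the profile would change the vector slightly, and this could destroy an independence. In this section we bound the range with no error.

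Fix a profile $f$ and let $\ell=L+2$. The *sector* $S_i$ is the set of $u\in\mathbf{Z}^3$ with $u_i-u_j>\ell$ for both $j\neq i$. The remaining points, whose two largest coordinates differ by at most $\ell$, form the *core*. We first modify $f$ along the three arms of the core and then rebuild it in the sectors. Primes mark quantities that belong to $f'$.

### 4.1 The Arms of the Core

**Lemma 4.1.** *On the slab $|u_1-u_2|\le\ell$ there is a function $f'$ such that*

*(a) $f'-f$ is invariant under $u\mapsto u+\mathbf{1}$ and vanishes where $\max(u_1,u_2)-u_3\le3\ell$;*

*(b) $h'_3(u)=\gamma_3$ if $u_1+u_2-2u_3>9\ell$;*

*(c) for $i=1,2$, the increments $h'_i$ within the slab have the same limits as $h_i$ when $u_3\to-\infty$; and*

*(d) every square in the slab has nonnegative defect.*

*Proof.* We modify $g$ on the band $|a-b|\le\ell$. Let $\theta=g(3\ell,3\ell)$ and $m=\theta-\gamma_3$. Write $g=g^++g^-$, where $g^+=\max(g,\theta)$ and $g^-=\min(g-\theta,0)$. Both parts are nonincreasing. We have $g^-=0$ for $a,b\le3\ell$, and $g^+=\theta$ for $a,b\ge3\ell$.

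For $-\ell\le d<\ell$, order the points on the diagonals $a-b=d$ and $a-b=d+1$ by $a+b$. They form a zigzag of alternating horizontal and vertical steps, along which $g^-$ falls from $0$ to $-m$. Let $\alpha_d\in[0,m]$ be the part of this fall that occurs on horizontal steps.

For $s\in[0,m)$, define $n_s$ on $\{-\ell,\dots,\ell\}$ by $n_s(0)=8\ell$ and
$$n_s(d+1)=\begin{cases}n_s(d)-1&\text{if } s<\alpha_d,\\ n_s(d)+1&\text{otherwise.}\end{cases}$$
Then $7\ell\le n_s(d)\le9\ell$, and $n_s(d)$ has the parity of $d$. Let $\chi_s(a,b)$ be the indicator of $a+b>n_s(a-b)$. Along zigzag $d$ it jumps exactly once, and the jump is horizontal if and only if $s<\alpha_d$. Therefore
$$\tilde g=-\int_0^m\chi_s\,ds$$
is nonincreasing on the band, and on each zigzag it has the same total horizontal and vertical falls as $g^-$.

Put $g'=g^++\tilde g$. Then $g'=g$ for $a,b\le3\ell$, and $g'=\gamma_3$ for $a+b>9\ell$. Let $f'=f$ where $\max(u_1,u_2)-u_3\le3\ell$, and extend $f'$ to the slab by $h'_3(u)=g'(u_1-u_3,u_2-u_3)$. This gives (a) and (b). Equality of the total falls gives (c), by (2) and its analogue for $h_2$. The defects $\delta'_{13}$ and $\delta'_{23}$ are nonnegative because $g'$ is nonincreasing.

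It remains to treat $\delta'_{12}$. Fix a diagonal $a-b=d$ with $|d|<\ell$ and write $w(a,b)=\delta_{12}(a,b,0)$. Start at a point of this diagonal with $a,b<3\ell$, where $w'=w$, and run recursion (3) upward. Running it with $g$, $g'$, and $g^+$ produces $w$, $w'$, and a third sequence $w^+$.

We claim that $w^+\ge0$. Let $(a,b)$ be the first point after the start with $g(a+1,b+1)\le\theta$. Before this point $w^+=w$, and from it on $w^+$ is constant. At the point itself,
$$w^+(a,b)=w(a-1,b-1)-\nabla g^+(a,b)=w(a,b)+\nabla g^-(a,b).$$
If $g(a+1,b)\le\theta$ or $g(a,b+1)\le\theta$, then $\nabla g^+(a,b)\le0$. Otherwise $\nabla g^-(a,b)=-g^-(a+1,b+1)\ge0$. The claim follows in both cases.

On our diagonal, $\nabla\chi_s$ vanishes except at $a+b=n_s(d)$, where it equals $\mathbb{1}[s<\alpha_d]-\mathbb{1}[s<\alpha_{d-1}]$. Thus $\nabla\tilde g$ has constant sign along the diagonal and vanishes for $a+b<7\ell$. Its sum is $\alpha_{d-1}-\alpha_d$, which is also the sum of $\nabla g^-$. Moreover, $\nabla g^+$ vanishes for $a+b\ge7\ell$. So $w'$ first follows $w^+$ to its final value, and then moves monotonically to $\lim w\ge0$. This proves (d). □

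### 4.2 The Sectors

**Lemma 4.2.** *There is a profile $f'$ of range $6\ell$ with $\eta'=\eta$, $\gamma'_i=\gamma_i$, and $r'_i\le r_i$, whose $L$-vector agrees with that of $f$ at all entries having at most one infinite argument.*

*Proof.* Apply Lemma 4.1 in each of the three directions. A point changed in the third direction lies in the core and has $\min(u_1,u_2)-u_3>2\ell\ge4$. In any square of the core through such a point, $u_3$ is the strictly smallest coordinate at all four corners. The square therefore lies in the third slab and meets neither of the other two changes. We obtain a function $f'$ on the core with nonnegative defects. By (a) and (c), it preserves the required entries of the $L$-vector.

Within the core, $\delta'_{ij}(u)=0$ if $|u_i-u_j|\ge6\ell$. Indeed, a core square for $\delta'_{13}(u)$ with $u_1-u_3\ge6\ell$ lies in the third slab, and (b) applies. The other cases are symmetric.

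We extend $f'$ to $S_3$; the other sectors are treated in the same way. Let $q=1-\ell$, and for $a,b\le q$ put
$$\varphi(a)=h'_3(a,q,0),\qquad\psi(b)=h'_3(q,b,0).$$
These increments lie in the core. So $\varphi$ and $\psi$ are nonincreasing, are constant on $(-\infty,1-6\ell]$, and agree at $q$. Extend $f'$ by requiring
$$h'_3(u)=\max\big(\varphi(u_1-u_3),\psi(u_2-u_3)\big)\quad\text{if } \max(u_1,u_2)-u_3\le q.$$
When $\max(u_1,u_2)-u_3=q$, this equation already holds.

On squares meeting $S_3$, the defects $\delta'_{13}$ and $\delta'_{23}$ are now nonnegative, and they vanish beyond range $6\ell$. The function $g'(a,b)=\max(\varphi(a),\psi(b))$ satisfies $\nabla g'\ge0$, because $g'(a,b)$ equals $g'(a+1,b)$ or $g'(a,b+1)$. Also, $\nabla g'(a,b)=0$ if $\min(a,b)\le-6\ell$. By (3), $\delta'_{12}$ can only increase as we move from the core into $S_3$ in direction $e_3$, and it stays zero if $|u_1-u_2|\ge6\ell$.

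Thus all defects are nonnegative and vanish beyond range $6\ell$. The construction preserves $f'(u+\mathbf{1})=f'(u)+\eta$, so the increments are shift invariant and take finitely many values. By (b), $\inf h'_i=\gamma_i\ge0$. By (c),
$$r'_3=\max\big(h_3(-\infty,q,0),\,h_3(q,-\infty,0)\big)\le r_3,$$
and likewise for $r'_1$ and $r'_2$. □

**Theorem 4.3.** *For every profile there is a profile of range $13(L+2)$ with the same $L$-vector.*

*Proof.* Take $f'$ from Lemma 4.2. It remains to raise each $r'_i$ to $r_i$. Since $f'$ has range $6\ell$, the defect $\delta'_{12}(u)$ has a single value $\omega_d$ on the set where $u_1-u_2=d$ and $u_3-u_1>7\ell$. Moreover, $\omega_d=0$ for $|d|>6\ell$. For large $n$, telescoping and (1) give
$$\sum_d\omega_d=h'_1(0,-n,n)-\gamma_1=\eta-r'_3-\gamma_2-\gamma_1.$$
Applying (1) to $f$ gives $r_3+\gamma_1+\gamma_2\le\eta$. We can therefore choose $0\le\varepsilon_d\le\omega_d$ with $\sum_d\varepsilon_d=r_3-r'_3$. Add $\sum_d\varepsilon_d\zeta_d$ to $f'$, where
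$$\zeta_d(u)=\max(u_1,\,u_2+d,\,u_3-7\ell)-\max(u_1,\,u_2+d),\qquad |d|\le6\ell.$$

For a maximum of shifted coordinates, $\delta_{ij}$ is $1$ if terms $i$ and $j$ both attain the maximum, and is $0$ otherwise. So the only negative defects of $\zeta_d$ are $\delta_{12}=-1$ on the set where $\delta'_{12}=\omega_d$. All defects of $\zeta_d$ vanish beyond range $13\ell$. Furthermore, $\zeta_d$ is shift invariant, vanishes outside $S_3$, and has third increment $1$ deep inside $S_3$.

The addition thus restores $r_3$, keeps the defects nonnegative, and changes nothing in the core or the other sectors. In particular, the infima $\gamma_i$ are unchanged. The corresponding additions in $S_1$ and $S_2$ do not lower $\delta_{12}$, so all three can be made together. □

## 5 Realization by Stationary Processes

We now show that every integral profile of finite range comes from actual processes. The proof adds one vector for each corner of a staircase, as in the treatment of three flags in [4, 17], while preserving shift invariance. The result is related to the correspondence of Kamnitzer [7] between hives and triples of lattices over $\mathbf{C}[[z]]$. We give a direct proof over $\mathbf{F}_2$.

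Let $K=\mathbf{F}_2(z)$, and let $O$ be the subring of fractions whose denominator is not divisible by $z$. Every nonzero element of $K$ is a unit of $O$ times a power of $z$. For finitely generated $O$-submodules $E,F,G$ of $K^n$, write
$$E_a=z^{-a}E,\qquad F_b=z^{-b}F,\qquad M(a,b,c)=E_a+F_b+z^{1-c}G.$$
A summand with index $-\infty$ is zero. We also put $E_\infty=\bigcup_aE_a$ and $F_\infty=\bigcup_bF_b$.

**Definition 5.1.** Processes are *linear* if they are obtained from finitely many independent sequences of independent fair bits by shift-invariant $\mathbf{F}_2$-linear maps with a finite window.

**Lemma 5.2.** *For all such $E,F,G$ there are linear processes with $h_i(u)=\dim_{\mathbf{F}_2}M(u+e_i)/M(u)$ whenever $u_i$ is finite.*

*Proof.* Multiply the generators of the three modules by units so that their entries are Laurent polynomials. Assign an independent fair bit to each vector $z^pe$, where $p\in\mathbf{Z}$ and $e$ is a standard basis vector, and extend linearly. Let $X^1_a$ list the bits of $z^{-a}x$ for the generators $x$ of $E$. Define $X^2_b$ from $z^{-b}F$ and $X^3_c$ from $z^{1-c}G$ in the same way.

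Then $h_i(u)$ is the dimension of the corresponding quotient of $\mathbf{F}_2[z]$-modules. This quotient is annihilated by $z$, so it does not change when we localize from $\mathbf{F}_2[z]$ to $O$. □

**Theorem 5.3.** *Every integral profile of finite range is the profile of three linear processes.*

*Proof.* We may assume $\gamma_3=0$, since independent bits can be added to $X^3$ afterwards.

*The first two processes.* Put $\mu(d)=\delta_{12}(d,0,-\infty)$. This function has finite support, and there are integers $c_1,c_2\ge0$ with
$$h_1(a,b,-\infty)=c_1+\sum_{d\le a-b}\mu(d),\qquad h_2(a,b,-\infty)=c_2+\sum_{d\ge a-b}\mu(d).$$
For each $d$, take $\mu(d)$ new basis vectors $e$, and make $e$ a generator of $E$ and $z^{-d}e$ a generator of $F$. Give $c_1$ further basis vectors to $E$ alone and $c_2$ to $F$ alone. These modules realize the two displayed functions.

By Lemma 5.2, Proposition 3.2, and (2), it now suffices to find a module $G$ that produces the correct function $g$.

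*The induction.* Since $g$ is eventually constant in each argument, it extends to $(\mathbf{Z}\cup\{\infty\})^2$. For $1\le s\le\max g$, let $D_s$ be the set where $g\ge s$. These sets are downward closed, decrease with $s$, and omit $(\infty,\infty)$. We construct vectors $v_s$, with $G^s=Ov_1+\dots+Ov_s$ and $G^0=0$, such that

- (i) if $(a,b)\in D_s$ and $\sum_{r\le s}\beta_rv_r\in E_a+F_b$ with $\beta_r\in K$, then all $\beta_r\in zO$;
- (ii) if $(a,b)\notin D_s$, then $v_s\in E_a+F_b+G^{s-1}$.

If these conditions hold up to $s$, then $(E,F,G^s)$ produces the function $\min(g,s)$. To see this, let $r=\min(g(a,b),s)$. By (ii), the quotient
$$(E_a+F_b+G^s)/(E_a+F_b+zG^s)$$
is unchanged when $G^s$ is replaced by $G^r$. By (i), it then has the basis $v_1,\dots,v_r$. So the theorem follows once $s$ reaches $\max g$.

*Choice of $v_s$.* Write $G'=G^{s-1}$, and let $\hat h_i$ be the increments for $(E,F,G')$. Because the range is finite, $D_s$ has finitely many maximal elements, which we call *corners*, and every element of $D_s$ lies below one. For each corner $(a,b)$ we find a vector $x$ such that
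$$x\notin E_a+F_b+G',\qquad x\in E_{a'}+F_{b'}+G'\ \text{ if } a'>a\text{ or }b'>b. \tag{4}$$

Suppose first that $a$ and $b$ are finite. Among the points at or above $(a,b)$, the function $\min(g,s-1)$ differs from $g$ only at $(a,b)$, where it is smaller. Hence (2) gives
$$\hat h_1(a,b,1)>h_1(a,b,1)\ge h_1(a,b+1,1)=\hat h_1(a,b+1,1).$$
So some $x\in E_{a+1}$ lies in $E_a+F_{b+1}+G'$ but not in $E_a+F_b+G'$. After subtracting an element of $E_a$, we have $x\in F_{b+1}+G'$, and (4) holds.

Suppose next that $b=\infty$. For all large finite $b'$, the sum in (2) telescopes, and
$$\hat h_1(a,b',1)=h_1(a,b',1)+g(a,\infty)-(s-1)\ge1.$$
As $E_{a+1}$ is finitely generated, it contains a vector outside $E_a+F_\infty+G'$. This vector satisfies (4). The case $a=\infty$ is symmetric.

Let $v_s$ be the sum of the vectors chosen for the corners. By (4), condition (ii) holds, and $v_s\notin E_a+F_b+G'$ at every corner.

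*Verification of (i).* We first show that
$$v_s\notin E_a+F_b+KG'\quad\text{for all }(a,b)\in D_s. \tag{5}$$
It is enough to consider a corner. Suppose $v_s-w\in E_a+F_b$ with $w\in KG'$. With the convention $\infty+1=\infty$, we have $(a+1,b+1)\notin D_s$. So (ii) gives $w'\in G'$ with $v_s-w'\in E_{a+1}+F_{b+1}$. Then $z(w-w')\in E_a+F_b$, and (i) for $s-1$ gives $w-w'\in G'$. Thus $v_s\in E_a+F_b+G'$, a contradiction.

Now let $(a,b)\in D_s$ and $\sum_{r\le s}\beta_rv_r\in E_a+F_b$. If $\beta_s=0$, use (i) for $s-1$. Otherwise $\beta_s$ is a unit times $z^p$, and $v_s\in E_{a+p}+F_{b+p}+KG'$. By (5), $(a+p,b+p)\notin D_s$, so $p\ge1$. By (ii), $\beta_sv_s\in E_a+F_b+zG'$. We can therefore eliminate $v_s$ from the sum while changing the other coefficients only by elements of $zO$. Condition (i) for $s-1$ completes the proof. □

## 6 Three Processes - Decision Algorithm

We can now combine the two theorems. A profile of range $R$ is determined by finitely many numbers, because $h_i(u)$ does not change when each difference $u_j-u_i$ is clamped to $[-R,R+1]$. Conversely, three arrays of this kind are the increments of a profile exactly when they are nonnegative, are nonincreasing, and satisfy
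$$h_i(u)+h_j(u+e_i)=h_j(u)+h_i(u+e_j).$$
It suffices to impose these equations for $u\in[0,2R+4]^3$ with smallest coordinate $0$. Indeed, shrinking a larger gap between consecutive coordinate values of $u$ to $R+2$ changes no term. The profiles of range $R$ thus form a rational polyhedral cone $\Pi_R$, given by $O(R^2)$ variables and constraints.

**Theorem 6.1.** *The $L$-vectors of triples of jointly stationary processes over finite alphabets are exactly the $L$-vectors of the profiles in $\Pi_{13(L+2)}$. In particular, they form a rational polyhedral cone.*

*Proof.* One inclusion follows from Proposition 3.2 and Theorem 4.3. For the other, note that every point of a rational polyhedral cone is a convex combination of finitely many integral points of the cone. Realize these points by Theorem 5.3. Select one of the resulting triples at random with the given weights, and append its label to every symbol of every process. The label is known from each nonempty history, so the innovation entropies are the required convex combination. □

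**Decision Algorithm.** Input: A set $\mathcal{C}$ of history statements and a history statement $c$, on three processes and with lags at most $L$. Test: if some profile in $\Pi_{13(L+2)}$ has $\lambda_{c'}=0$ for all $c'\in\mathcal{C}$ and $\lambda_c\ge1$, return "false", else return "true".

**Theorem 6.2.** *The algorithm decides whether $\mathcal{C}\models_3c$ in time polynomial in $L$ and $|\mathcal{C}|$. Every invalid implication has a counter-model consisting of linear processes.*

*Proof.* By Lemma 2.4 and Theorem 6.1, a counter-model gives a solution of the linear program after scaling. Conversely, a feasible program has a rational solution, and hence an integral one. Theorem 5.3 turns this solution into a linear counter-model. The program has polynomial size. □

**Remark 6.3.** Linear processes are finitely dependent. The valid implications are therefore the same for stationary, stationary ergodic, and stationary finitely dependent triples. By Theorem 6.1, the same cone also decides every rational linear inequality among the transfer entropies of three stationary processes.

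## 7 Four Processes - Undecidability

In this section we reduce the general CI implication problem to the problem for four processes. Li [10, Theorem 3] proved that implication between CI statements with pairwise disjoint arguments is undecidable for finite-valued random variables. Every such statement is equivalent to finitely many elementary statements $I(a,b|C)$, so we may assume that all statements are elementary.

We treat the *finite-horizon* problem at the same time. In that problem the variables form four finite sequences, histories are unions of initial segments, and stationarity is not assumed.

### 7.1 Two Lemmas

We write $A\perp B\mid C$ for conditional independence of finite-valued random variables, which may overlap. Functional relations are understood to hold almost surely. Recall that $A\perp A\mid C$ means that $A$ is a function of $C$. The first lemma is a form of double Markovity (Csiszár and Körner [3]). Sufficient statistics were used for a similar purpose by Li [11].

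**Lemma 7.1.** *If any two of $A,B,C$ are independent given the third, then there is a variable $V$ that is a function of each of them and satisfies $A\perp BC\mid V$.*

*Proof.* Let $V$ be the conditional law of $A$ given $BC$. Then $A\perp BC\mid V$. The hypotheses $A\perp C\mid B$ and $A\perp B\mid C$ make $V$ a function of $B$ and of $C$. Now $B\perp C\mid A$ gives $V\perp V\mid A$. □

Relative to a variable $V$, we say that $A$ *carries* $a$ if $a$ is a function of $A$ and a function of $V$, and $A\perp V\mid a$.

**Lemma 7.2.** *Suppose that $A,A',B,B'$ carry $a,a',b,b'$, that each unprimed variable is a function of its primed version, and that $A'\perp B'\mid V$. Then $AB$ carries $(a,b)$, and*
$$\operatorname{mi}(A';B'|AB)=\operatorname{mi}(a';b'|ab).$$

*Proof.* The joint law of $V,A,B$ factors as $p(V)\,p(A|a)\,p(B|b)$. This gives the first claim and $\operatorname{mi}(A;B)=\operatorname{mi}(a;b)$. The same holds with primes on either side. Finally, apply the identity
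$$\operatorname{mi}(A';B'|AB)=\operatorname{mi}(A';B')-\operatorname{mi}(A';B)-\operatorname{mi}(A;B')+\operatorname{mi}(A;B)$$
to both quadruples. □

### 7.2 The Reduction

Let $(\mathcal{C},c)$ be an elementary instance over $S=\{1,\dots,n\}$. Form a list $\pi(1),\dots,\pi(m)$ of elements of $S$, divided into consecutive *blocks* numbered $1,2,\dots$. There is a one-element block for each $k\in S$. For each statement $I(a,b|C)$ in $\mathcal{C}\cup\{c\}$, there is a block listing $C$ and then $a$. Put $N=m+2$.

Call the four processes $X,Y,Z,W$. Write $X[e]$ for the history of $X$ up to time $e$, and similarly for the others. For $k\in S$ and a position $l$ in block $j$, define
$$Q_k=X[k]\,Y[-k],\qquad Q_k^-=X[k-1]\,Y[-k],$$
$$P_l=Z[l]\,W[-j],\qquad P_l^-=Z[l-1]\,W[-j].$$
Let $M_j$ be $P_l^-$ for the first position $l$ of block $j$, and let $Y^\circ=Y[-2N]$. The *base* is the history $X[0]\,Y[-5N]\,Z[0]\,W[-2N]$.

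Each statement below is read by adding the base to its third argument, and then removing the third argument from the other two. The result is a history statement whose first two arguments are finite.

$$\begin{array}{ll}
\text{(A1)} & I(X[e],\ Y^\circ W[e]\mid Z[e])\\
\text{(A2)} & I(X[e],\ Z[e]\mid W[e])\\
\text{(A3)} & I(Z[e],\ W[e]\mid X[e])\\[4pt]
\text{(B1)} & I(Q_k^-,\ Z[N-1]\mid X[N-1]\,Y^\circ)\\
\text{(B2)} & I(Q_k^-,\ Z[N]\mid Z[N-1]\,Y^\circ)\\
\text{(B3)} & I(X[N-1],\ Z[N-1]\mid Q_k^-)\\
\text{(B4)} & I(X[N],\ M_j\mid X[N-1]\,Y^\circ)\\[4pt]
\text{(C1)} & I(Q_k,\ P_l\mid X[N]\,Y^\circ)\\
\text{(C2)} & I(X[N],\ P_l\mid Q_{\pi(l)}P_l^-)\\
\text{(C3)} & I(Q_{\pi(l)},\ Z[N]\mid Q_{\pi(l)}^-P_l)
\end{array}$$

Figure 1: The auxiliary statements, for $e\in\{N-1,N\}$, all $k\in S$, all blocks $j$, and all positions $l$.

The *test* of $I(a,b|C)$ is $I(Q_b,P_l\mid Q_b^-P_l^-)$, where $l$ is the last position of its block. Let $\hat{\mathcal{C}}$ consist of the statements in Figure 1 and the tests of the members of $\mathcal{C}$. Let $\hat c$ be the test of $c$.

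**Proposition 7.3.** *If $(\mathcal{C},c)$ has a counter-model, then $(\hat{\mathcal{C}},\hat c)$ has a stationary counter-model.*

*Proof.* Let $v=(v_1,\dots,v_n)$ be a counter-model, with each $v_k$ taking values in $\mathbf{Z}/d$. Take uniform masks $\alpha_k,\kappa_l,\rho_l\in\mathbf{Z}/d$ and $\beta_k\in(\mathbf{Z}/d)^n$, independent of one another and of $v$. Consider the following schedule.

- $X$ emits $v_k+\alpha_k$ and $v+\beta_k$ at time $k$.
- $Y$ emits $\alpha_k$ at time $-k$, $\beta_k$ at time $1-k$, and $\rho=(\rho_1,\dots,\rho_m)$ at time $-4N$.
- $Z$ emits $v_{\pi(l)}+\kappa_l+\rho_l$ at time $l$.
- $W$ emits all $\kappa_l$ of block $j$ at time $-j$.
- $X$, $Z$, and $W$ each emit $v$ at time $N$.

For every integer, run an independent copy of the schedule delayed by that integer. A symbol of a process lists everything that the process emits at that time. These processes are jointly stationary and have finite alphabets.

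The conditional mutual information of a statement is a sum over the copies. It is therefore enough to evaluate each statement on a single copy, with all cut-off times increased by an arbitrary integer $\sigma$.

Consider (A1)–(A3). If $\sigma\ge N$ or $\sigma\le-2N$, the first argument contains no emission. Otherwise the base contains no emission of $Y$, and $Y^\circ$ contains only $\rho$. The unmasked vector $v$ belongs to all or none of $X[e],Z[e],W[e]$. The remaining emissions in the first argument are uniform and independent of everything else in the statement. This is due to the masks $\alpha,\beta$ in (A1) and (A2), and to $\rho$ in (A3). So these statements hold.

Each remaining statement compares the pair $(X,Y)$ with the pair $(Z,W)$. If $\sigma\le-2N$, the second pair has emitted nothing. Otherwise the third argument contains $\rho$, and we condition on it. The two pairs are then independent given $v$.

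Say that a history of one pair *exposes* an index $k$ if it contains $v_k$ unmasked, or masked together with its mask. Relative to $v$, the history carries the coordinates that it exposes. Let $q$ and $p$ be the sets exposed by the $(X,Y)$-part and the $(Z,W)$-part of the third argument. Let $q'$ and $p'$ be the sets exposed after the first and second argument, respectively, are added. By Lemma 7.2, the statement has the value $\operatorname{mi}(v_{q'};v_{p'}|v_{q\cup p})$. The schedule gives the following table.

| Statement | $\sigma<0$ | $\sigma=0$ | $\sigma>0$ |
|---|---|---|---|
| (B1), (B3), (B4) | $p'=\emptyset$ | $p'=\emptyset$ | $q=S$ |
| (B2) | $q'=\emptyset$ | $q'=\emptyset$ | $p=S$ |
| (C1) | $p'=\emptyset$ | $q=S$ | $q=S$ |
| (C2) | $p'=\emptyset$ | $p'\subseteq p\cup q$ | $q=S$ |
| (C3) | $q'=\emptyset$ | $q'\subseteq p$ | $q=S$ |
| Test of $I(a,b\mid C)$ | $q'=\emptyset$ | $q=\emptyset,\ q'=b,\ p=C,\ p'=Ca$ | $q=S$ |

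For the last column, note that when $\sigma>0$, the shifted $Q_k^-$ contains both $v+\beta_k$ and $\beta_k$, and the shifted $X[N-1]$ and $Z[N-1]$ contain $v$.

Every entry gives the value zero, except that a test at $\sigma=0$ gives $\operatorname{mi}(v_a;v_b|v_C)$. Hence $\hat{\mathcal{C}}$ holds and $\hat c$ fails. □

Deleting the base from all statements turns $(\hat{\mathcal{C}},\hat c)$ into a finite-horizon instance.

**Proposition 7.4.** *If this finite-horizon instance has a counter-model, then so does $(\mathcal{C},c)$.*

*Proof.* By (A1)–(A3) and Lemma 7.1, there is a variable $V_e$ that is a function of each of $X[e],Z[e],W[e]$ and satisfies $X[e]\perp Z[e]\mid V_e$. Put $U=V_{N-1}$ and $V=V_N$. Since $U$ is a function of both $X[N]$ and $Z[N]$, it is a function of $V$. By (B3), it is also a function of every $Q_k^-$.

Contraction with (A1), followed by weak union, gives
$$X[e]\perp Z[e]W[e]\mid V_eY^\circ. \tag{6}$$
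We combine (6) with further statements by contraction.

- (B1) gives $Q_k^-\perp Z[N-1]\mid UY^\circ$, and then (B2) gives $Q_k^-\perp V\mid UY^\circ$.
- (B4) gives $M_j\perp V\mid UY^\circ$.
- (C1) gives $Q_k\perp P_l\mid VY^\circ$.

The third argument of every test determines $(U,Y^\circ)$. So we can condition on a value of $(U,Y^\circ)$ under which all tests in $\hat{\mathcal{C}}$ hold and $\hat c$ fails. In this conditional law,
$$Q_k^-\perp V,\qquad M_j\perp V,\qquad Q_k\perp P_l\mid V. \tag{7}$$
For $k=\pi(l)$, statements (C2) and (C3) give
$$P_l\perp V\mid Q_kP_l^-,\qquad Q_k\perp V\mid Q_k^-P_l. \tag{8}$$
By (7), $Q_k^-$ is independent of $(V,P_l)$. Contraction therefore improves the second relation in (8) to
$$Q_k\perp V\mid P_l. \tag{9}$$

Let $l$ be the position of the one-element block of $k$. By (7), $P_l^-$ is independent of $(V,Q_k)$, so (8) also gives $P_l\perp V\mid Q_k$. Lemma 7.1 now applies to $V,Q_k,P_l$. It yields a variable $v_k$ that is carried by $Q_k$ relative to $V$.

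We claim that in every block, $P_l$ carries the tuple of the variables $v_{\pi(i)}$ listed in that block up to position $l$. At the start of the block, $M_j$ carries the empty tuple. Suppose that $P_l^-$ carries $w$, and let $k=\pi(l)$. By (9), $v_k$ is a function of $P_l$. By Lemma 7.2, $Q_kP_l^-$ carries $(v_k,w)$. Contraction with the first relation in (8) gives $P_l\perp V\mid(v_k,w)$. This proves the claim.

By Lemma 7.2, the test of $I(a,b|C)$ has the value $\operatorname{mi}(v_a;v_b|v_C)$. Hence $(v_1,\dots,v_n)$ satisfies $\mathcal{C}$ and violates $c$. □

**Theorem 7.5.** *For four processes over finite alphabets, implication between history statements is undecidable, even if no history has an index $-\infty$. This holds both for the stationary problem and for the finite-horizon problem.*

*Proof.* A stationary counter-model of $(\hat{\mathcal{C}},\hat c)$ yields a finite-horizon counter-model. Indeed, consider the conditional law, given the base, of the finitely many other variables in the statements. It satisfies $\hat{\mathcal{C}}$ almost surely and violates $\hat c$ with positive probability. Together with Propositions 7.3 and 7.4, this shows that the original, the stationary, and the finite-horizon instance are all valid or all invalid. Li's theorem completes the proof. □

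For a graph $T$ on a set of variables, let $\mathcal{C}_T$ be the set of saturated statements $I(A,B|C)$ such that no edge joins $A$ to $B$. These statements express the global Markov property.

**Corollary 7.6.** *Given a tree $T$ with four leaves, a set $\mathcal{C}$ of CI statements on its vertices, and a CI statement $c$, it is undecidable whether $\mathcal{C}_T\cup\mathcal{C}$ implies $c$ for finite-valued variables.*

*Proof.* Take a finite-horizon instance from the reduction. Arrange each of its four sequences as a path, and join the last variables to a new root. A counter-model of the enlarged instance is a counter-model of the original one.

Conversely, given a counter-model of the original instance, replace each variable by the initial segment of its sequence that ends with it. Let the root be the tuple of all variables. Every history retains exactly the information it had, so no history statement changes its truth value. Each vertex other than the root is now a function of its parent. The law therefore factorizes along the edges of $T$ and satisfies $\mathcal{C}_T$. □

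## 8 Conclusion and Future Work

For history statements about stationary processes over finite alphabets, the difficulty of the implication problem is determined by the number of processes. An inclusion test suffices for two, a linear program suffices for three, and no algorithm exists for four.

Several questions about three processes remain open. Our algorithm does not cover statements with two infinite sides, or statements that condition on the entire future of a process. Its running time is polynomial in the largest lag, and we do not know the complexity when lags are written in binary. Finally, our counter-models use structural zeros and large alphabets, so the problems for strictly positive processes and for fixed alphabets may have different answers.
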